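# GENERAL DESCENT METHOD USING AN ARBITRARY COST. NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soubeyran and Souza [J. Nonlinear Var. Anal. 4 (2020), 285-300] obtained the convergence of bounded descent sequences regularized by a w-distance, under the Kurdyka-Łojasiewicz (KL) property at a cluster point. We remove the three axioms of a w-distance. For an arbitrary nonnegative cost, we characterize the tails of the bounded sequences that the method can generate, and we prove convergence under a single condition on finite chains. This condition is also necessary, in dimension at least two, for continuous costs that are positive off the diagonal and locally dominated by the Euclidean distance. It holds for a cost under which any two points are joined by chains of arbitrarily small total cost, so the result does not follow from summability of the costs. For the same class of costs, we obtain a second exact criterion for continuous objectives that are KL everywhere. We close with an application to habit formation.

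**Keywords.** Descent methods; Kurdyka-Łojasiewicz inequality; Costs of moving; w-distance; Habits.

## 1. INTRODUCTION

In this paper, we ask which costs of moving force a succession of improving moves to settle at one point. The question comes from the variational rationality approach of Soubeyran [16]. There, an agent moves when the advantage of a change outweighs the resistance to it, and convergence represents the formation of a habit. Such costs need not be symmetric. They may also violate the triangle inequality, because many small changes can be easier than a large one.

Attouch, Bolte and Svaiter [2] showed that sufficient descent, a relative error condition and a continuity condition imply convergence under the KL property, when moves are measured by the Euclidean norm. Frankel, Garrigos and Peypouquet [9] added variable parameters and summable errors. Proximal methods with a quasi-distance equivalent to the norm were studied by Moreno, Oliveira and Soubeyran [13] and by Bento and Soubeyran [4, 5]. Soubeyran and Souza [17, Theorem 3.2] then treated bounded sequences with any w-distance.

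The other work closest to ours is that of Ochs [14, Theorem 10]. He proves that abstract step measures are summable, and deduces convergence when they dominate the Euclidean steps. The recent framework of Liu, Mordukhovich and Shen [12] also assumes such a domination. Chen, Fan and So [7] measure steps with the Hessian of a separable strongly convex kernel. These papers allow features that we do not consider, such as inertia, nonmonotonicity and scaled subgradients. In each of them, however, the KL argument reaches convergence through the finite length of the trajectory.

We show that length is not the quantity which decides convergence. For a chain of moves with costs $c_0,c_1,\dots$, the relevant quantity is

$$\sum_i \frac{c_i^2}{\min\{c_0,\dots,c_i\}} .$$

Our results are the following.

1. For every cost, we characterize the tails of the bounded sequences of the method, in terms that involve no objective function (Theorem 3.1).
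2. The conclusion of [17, Theorem 3.2] holds for every cost satisfying one condition, (F1), on the quantity above (Theorem 3.2). All w-distances satisfy (F1), and for them boundedness can be dropped. So does a cost that dominates no nonzero function obeying the triangle inequality (Example 2.1).
3. For regular costs (Definition 2.2) in dimension $n\ge2$, condition (F1) is also necessary. For regular costs and continuous objectives that are KL everywhere, we give a second exact criterion (Theorem 3.3).
4. For locally Lipschitz, translation invariant regular costs and $n\ge2$, both criteria are explicit. When the second fails, divergence occurs even for a convex objective (Theorem 3.4).

The telescoping use of the KL inequality is that of [1, 2]. Sums of quotients $c_i^2/c_{i-1}$ appear in [3, Lemma 4.1] and [17], as a step towards summability. Chains of small total cost are a standard tool in strong chain recurrence [8] and discrete weak KAM theory [18]. To our knowledge, the criteria based on the running minimum and the converse theorems are new.

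Section 2 collects definitions and examples. Section 3 contains the method, the convergence theorem and its converses. Section 4 returns to habits.

## 2. PRELIMINARIES

A *cost* is any mapping $p:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$.

**Definition 2.1.** A cost is a *w-distance* [11] if:

- (W1) $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$;
- (W2) $p(x,\cdot)$ is lower semicontinuous for every $x$;
- (W3) every $\varepsilon>0$ admits $\delta>0$ such that $\|y-z\|<\varepsilon$ whenever $p(x,y)<\delta$ and $p(x,z)<\delta$.

It is a *quasi-distance* if (W1) holds and $p(x,y)=p(y,x)=0$ is equivalent to $x=y$.

The works [4, 5, 13] use quasi-distances such that, for some $\alpha,\beta>0$,

$$\alpha\|x-y\|\le p(x,y)\le\beta\|x-y\|,\qquad x,y\in\mathbb R^n. \tag{H}$$

**Definition 2.2.** A cost is *regular* if it is continuous, $p(x,y)>0$ for $x\ne y$, and on each bounded set $p(x,y)\le L\|x-y\|$ for some constant $L$.

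**Definition 2.3.** A *chain* is a finite sequence $z=(z^0,\dots,z^N)$ in $\mathbb R^n$. Its moves have costs $c_i=p(z^i,z^{i+1})$. With $m_i=\min\{c_0,\dots,c_i\}$, its *weighted length* is

$$\Lambda(z)=\sum_{i=0}^{N-1}\frac{c_i^2}{m_i}.$$

Throughout, $0/0=0$ and $t/0=+\infty$ for $t>0$. A *piece* of $z$ is a chain of consecutive points of $z$.

**Lemma 2.1.** *The weighted length has the following properties.*

- (L1) $\Lambda(z)\ge\sum_i c_i$, *with equality if the costs are nonincreasing.*
- (L2) *Every piece of $z$ has weighted length at most $\Lambda(z)$.*
- (L3) *If $z'$ starts where $z$ ends, and its first cost exceeds no cost of $z$, then the concatenation has weighted length $\Lambda(z)+\Lambda(z')$.*
- (L4) *If $N\ge1$, then* $\Lambda(z)\le 2c_0+\sum_{i=1}^{N-1}c_i^2/m_{i-1}$.

*Proof.* Properties (L1)–(L3) follow from the definition. For (L4), sum the inequalities

$$\frac{c_i^2}{m_i}\le \frac{c_i^2}{m_{i-1}}+m_{i-1}-m_i,\qquad i\ge1 .$$

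They are trivial if $m_i=m_{i-1}$. Otherwise $m_i=c_i$, and they reduce to $2c_i\le c_i^2/m_{i-1}+m_{i-1}$. $\square$

**Definition 2.4.** We write $u\rightsquigarrow v$ if there are chains $z_j=(z_j^0,\dots,z_j^{N_j})$, $N_j\ge1$, all contained in one bounded set, such that

$$\Lambda(z_j)\to0,\qquad z_j^1\to u,\qquad z_j^{N_j}\to v .$$

We consider two conditions on the cost:

- (F1) (No free trip) $u\rightsquigarrow v$ implies $u=v$;
- (F2) (No free round trip) $u\rightsquigarrow v$ and $v\rightsquigarrow u$ imply $u=v$.

We use $z_j^1$ rather than $z_j^0$ in order to include w-distances such as $p(x,y)=\|y\|$.

**Remark 2.1.** Every w-distance satisfies (F1). Indeed, by (W1) and (L1), both $p(z^0,z^1)$ and $p(z^0,z^N)$ are at most $\Lambda(z)$, and (W3) applies. Every jointly lower semicontinuous quasi-distance satisfies (F2). In that case $p(z^1,z^N)\le\Lambda(z)$, so $u\rightsquigarrow v$ gives $p(u,v)=0$.

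**Example 2.1.** *There is a symmetric, Lipschitz, regular cost satisfying* (F1) *for which any two points are joined by chains of arbitrarily small total cost $\sum_i c_i$.*

Let $\sigma:\mathbb R\to\mathbb R$ be continuous, equal to $k$ on $[k-\frac14,k+\frac14]$ for each integer $k$, and affine between these intervals. For integers $r\ge1$ and $\tau\in\{0,\frac14,\frac12,\frac34\}^n$, consider the maps

$$x\mapsto\Big(2^{-r}\big(\sigma(2^rx_l-\tau_l)+\tau_l\big)\Big)_{l=1}^n .$$

List them as $h_1,h_2,\dots$ in order of nondecreasing $r=r(j)$, so that $r(j)\le j$. They are $2$-Lipschitz. The numbers $d_j=\sup_x\|h_j(x)-x\|\le\sqrt n\,2^{-r(j)-2}$ are summable.

Put $\ell_1=1/16$ and $\ell_{j+1}=4^{-j}\ell_j$, so that $\ell_j\le2^{-j-3}$. Define

$$P_j(x,y)=\|h_j(x)-h_j(y)\|+2\big|\,\|x-y\|-\ell_j\big|+2^{-j}\ell_j,$$

$$p(x,y)=\min\Big\{\|x-y\|,\ \inf_jP_j(x,y)\Big\}.$$

If $P_j(x,y)<\|x-y\|$, then $\frac23\ell_j<\|x-y\|<2\ell_j$, which holds for at most one $j$. Hence $p$ is positive off the diagonal. It is symmetric, Lipschitz and regular.

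*Cheap chains.* Fix $r$. For every point there is $j$ with $r(j)=r$ such that $h_j$ is constant on the closed ball of radius $2^{-r-3}\ge\ell_j$ about that point. A move of length $\ell_j$ from that point costs at most $2^{-r}\ell_j$. Follow the segment $[x,y]$ by such moves until $y$ is within distance $2^{-r}$, and then move to $y$. The total cost is at most $2^{-r}(\|x-y\|+1)$.

*Condition* (F1). Let $\Lambda(z)\le\ell_J$. We may delete the moves of cost zero. Then $m_i\in(\ell_{j+1},\ell_j]$ for a unique $j=j(i)\ge J$, which is nondecreasing in $i$. Put $t=\|z^{i+1}-z^i\|$ and $\lambda=c_i^2/m_i\ge c_i\ge m_i$. We claim that

$$\|h_j(z^{i+1})-h_j(z^i)\|\le4\lambda. \tag{2.1}$$

This is clear if $c_i=t$ or $c_i=P_j(z^i,z^{i+1})$. Otherwise $c_i=P_s(z^i,z^{i+1})<t<2\ell_s$ for some $s\ne j$.

- If $s>j$, then $\lambda\ge m_i>\ell_s$.
- If $s<j$, then $m_i\le4^{-s}\ell_s$ and $c_i\ge2^{-s}\ell_s$, so $\lambda\ge\ell_s$.

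In both cases $t\le2\lambda$, which proves (2.1). Summing over the pieces on which $j(i)$ is constant gives

$$\|z^N-z^0\|\le4\Lambda(z)+2\sum_{j\ge J}d_j .$$

By (L2), the same bound holds for $\|z^N-z^1\|$. Letting $J\to\infty$ proves (F1).

For a proper lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, we denote by $\partial f$ the limiting subdifferential [15]. If $x^k\to x$, $f(x^k)\to f(x)\in\mathbb R$ and $\partial f(x^k)\ni w^k\to w$, then $w\in\partial f(x)$. A point $x$ is *critical* if $0\in\partial f(x)$.

**Definition 2.5.** The function $f$ has the *KL property* at $\bar x\in\operatorname{dom}\partial f$ if

$$\varphi'(f(x)-f(\bar x))\operatorname{dist}(0,\partial f(x))\ge1\quad\text{whenever } x\in U,\ \ 0<f(x)-f(\bar x)<\eta, \tag{2.2}$$

for some open $U\ni\bar x$, some $\eta>0$ and some continuous concave $\varphi:[0,\eta)\to\mathbb R_+$ with $\varphi(0)=0$, of class $C^1$ on $(0,\eta)$ with $\varphi'>0$. It is a *KL function* if this holds at every point of $\operatorname{dom}\partial f$.

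The property is automatic at noncritical points. We shall use two known results.

**Lemma 2.2** ([6, Lemma 6]). *If $f$ is constant on a nonempty compact set $K$ and has the KL property at each point of $K$, then* (2.2) *holds for all $\bar x\in K$ with one open set $U\supset K$, one $\eta$ and one $\varphi$.*

**Lemma 2.3** (Lebesgue's covering theorem; see [10, Chapter IV]). *If an $n$-cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in at least $n+1$ of them.*

## 3. GENERAL DESCENT METHOD USING AN ARBITRARY COST

The method is that of [2, 17], with no assumption on $p$.

**(General descent method)** Let $a,b>0$, and let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Write $p_k=p(x^k,x^{k+1})$. The conditions on a sequence $\{x^k\}\subset\operatorname{dom}f$ are:

- (C1) (Sufficient descent) $f(x^{k+1})+ap_k^2\le f(x^k)$ for every $k$;
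- (C2) (Relative error) for every $k$, some $w^{k+1}\in\partial f(x^{k+1})$ satisfies $\|w^{k+1}\|\le bp_k$;
- (C3) (Continuity) along a subsequence, $x^{k_j}\to\hat x$ and $f(x^{k_j})\to f(\hat x)$.

**Remark 3.1.** Under (C1)–(C3), the values $f(x^k)$ decrease to the finite number $f(\hat x)$. Hence $p_k\to0$ and $w^k\to0$, so $\hat x$ is critical.

We write $\Omega$ for the set of cluster points of $\{x^k\}$. Our first theorem identifies everything that the hypotheses say about the tail of a bounded sequence.

**Theorem 3.1.** *Let $p$ be any cost, $\{x^k\}$ any sequence, and $K\subset\Omega$ a nonempty compact set. Consider the following statements.*

(A) *Some tail of $\{x^k\}$ satisfies* (C1) *and* (C2) *for some $a,b>0$ and some proper lower semicontinuous $f$ that equals $\lim_kf(x^k)$ on $K$ and has the KL property at each point of $K$.*

(B) *Some tail, renumbered from zero, has these two properties:*

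- (B1) *if $p_i>0$, then none of $x^0,\dots,x^i$ lies in the closure of $\{x^l:l>i\}$;*
- (B2) *for some open set $U\supset K$,*
$$\sum_{k}\frac{p_k^2}{\mu_k}<\infty,\qquad\text{where }\ \mu_k=\min\big(\{1\}\cup\{p_{i-1}:1\le i\le k,\ x^i\in U\}\big).$$

*Then* (A) *implies* (B). *If the sequence is bounded, then* (B) *implies* (A), *with $a=b=1$ and a continuous $f:\mathbb R^n\to\mathbb R_+$ vanishing on $\Omega$. If moreover $K=\Omega$ and all $p_k>0$, this $f$ can be chosen to be a KL function.*

*Proof.* Assume (A), and take $U,\eta,\varphi$ from Lemma 2.2. Put $r_k=f(x^k)-\lim_lf(x^l)$, and pass to a tail on which $r_k<\eta$.

If $p_i>0$, the closed set $\{f\le f(x^{i+1})\}$ contains every $x^l$ with $l>i$, and none of $x^0,\dots,x^i$. This proves (B1).

If $r_k=0$, then $p_k=0$. Suppose $r_k>0$, and let $1\le i\le k$ with $x^i\in U$. By (C2), (2.2) and concavity,

$$1\le b\,p_{i-1}\varphi'(r_i)\le b\,p_{i-1}\varphi'(r_k).$$

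Thus $1/\mu_k\le1+b\varphi'(r_k)$. Using (C1) and concavity again,

$$a\,\frac{p_k^2}{\mu_k}\le r_k-r_{k+1}+b\big(\varphi(r_k)-\varphi(r_{k+1})\big).$$

Summation gives (B2).

Now assume (B) for a bounded sequence. If $p_k=0$ for all large $k$, take $f=0$. Otherwise all $\mu_k$ are positive, and the numbers $r_k=\sum_{i\ge k}p_i^2$ are positive, finite and tend to zero. By (B1), no $x^k$ lies in $\Omega$, so each point is visited finitely often. Also by (B1), $x^k=x^l$ implies $r_k=r_l$.

For $y\in X=\{x^k:k\ge1\}$, let $k(y)$ be the last index with $x^k=y$, and put

$$g_y=\min\{p_{k-1}:k\ge1,\ x^k=y\}.$$

The point $y$ is isolated in $X\cup\Omega$. Choose $\rho_y>0$ with

$$\rho_y\le\tfrac13\operatorname{dist}\big(y,(X\cup\Omega)\setminus\{y\}\big),\qquad g_y\rho_y<r_{k(y)} .$$

The closed balls $B_y$ with center $y$ and radius $\rho_y$ are pairwise disjoint and miss $\Omega$. Since $\operatorname{dist}(x^k,\Omega)\to0$, they form a locally finite family outside $\Omega$. Set $f=0$ outside these balls, and

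$$f(x)=r_{k(y)}-g_y\|x-y\|-\kappa_y\|x-y\|^2\qquad(x\in B_y),$$

where $\kappa_y>0$ is chosen so that $f$ vanishes on the boundary of $B_y$. Then $f\ge0$, and $f$ is continuous because $r_k\to0$.

All subgradients at interior points of $B_y$ have norm at least $g_y$, and $\partial f(y)=\{w:\|w\|=g_y\}$. Since $f(x^k)=r_k$, conditions (C1) and (C2) hold for $k\ge1$ with $a=b=1$.

It remains to check the KL property. Put $\phi=1/\mu_k$ on $(r_{k+1},r_k]$ and $\phi=1$ on $(r_0,\infty)$. This function is nonincreasing, and it is integrable near zero by (B2). The function

$$\tilde\phi(s)=\frac2s\int_{s/2}^s\phi(t)\,dt=2\int_{1/2}^1\phi(ts)\,dt$$

is continuous and nonincreasing, and $\phi(s)\le\tilde\phi(s)\le\phi(s/2)$. Hence $\varphi(s)=\int_0^s\tilde\phi$ is admissible in Definition 2.5.

Let $\bar x\in K$; it is a minimizer of $f$. Since $\rho_y\le\frac13\|y-\bar x\|$, a small neighborhood of $\bar x$ meets only balls $B_y$ with $y\in U$. If $x$ lies in such a ball and $f(x)>0$, then $f(x)\le r_{k(y)}$, so

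$$\varphi'(f(x))\ge\frac1{\mu_{k(y)}}\ge\frac1{g_y}.$$

This gives (2.2) at $\bar x$.

Finally, suppose that all $p_k>0$. Near any point outside $\Omega$, the subgradients on $\{f>0\}$ are then bounded away from zero, so a linear $\varphi$ works there. If $K=\Omega$, it follows that $f$ is a KL function. $\square$

**Theorem 3.2.** *Let $p$ be any cost, and let $\{x^k\}$ satisfy* (C1)–(C3). *Then $\{x^k\}$ converges to the critical point $\hat x$ in each of the following cases.*

- (i) *$p$ satisfies* (F1), *$f$ has the KL property at $\hat x$, and $\sup_k\|x^{k+1}-x^k\|<\infty$.*
- (ii) *$p$ satisfies* (F2), *$\{x^k\}$ is bounded, and at every cluster point $f$ equals $f(\hat x)$ and has the KL property.*

*Proof.* Apply Theorem 3.1 with $K=\{\hat x\}$ in case (i) and $K=\Omega$ in case (ii), and pass to the tail in (B).

Let $1\le s<t$ and $x^s,\dots,x^{t-1}\in U$. Then $\min\{p_{s-1},\dots,p_{k-1}\}\ge\mu_k$ for $s\le k<t$. By (L4),

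$$\Lambda(x^{s-1},x^s,\dots,x^t)\le2p_{s-1}+\sum_{k\ge s}\frac{p_k^2}{\mu_k}. \tag{3.1}$$

The right-hand side tends to zero as $s\to\infty$.

(i) Suppose that $x^k\not\to\hat x$. Choose an open ball $B(\hat x,\rho)\subset U$ such that $x^k$ lies outside it for infinitely many $k$. For large $j$, take $s=k_j$, and let $t>s$ be the first index with $x^t\notin B(\hat x,\rho)$. The chains in (3.1) stay in one bounded set, because the steps are bounded. Along a subsequence, their last points converge to some $v\ne\hat x$. Thus $\hat x\rightsquigarrow v$, contradicting (F1).

(ii) Here $x^k\in U$ for all large $k$. Given $u,v\in\Omega$, choose indices $s<t$ tending to infinity with $x^s\to u$ and $x^t\to v$. Then (3.1) gives $u\rightsquigarrow v$. In the same way $v\rightsquigarrow u$, so $u=v$. $\square$

**Remark 3.2.** Case (i) contains [17, Theorem 3.2], and shows that its boundedness assumption is superfluous. For a w-distance, both $p(x^{k-1},x^k)$ and $p(x^{k-1},x^{k+1})$ are at most $p_{k-1}+p_k\to0$. Hence $\|x^{k+1}-x^k\|\to0$ by (W3).

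Case (i) also applies to the cost of Example 2.1. That cost admits bounded divergent sequences with $\sum_kp_k<\infty$, obtained by travelling back and forth between two points. The summability proved in [14, 17] is therefore not enough to give convergence for it. Moreover, every cost that satisfies (W1) and is bounded by a multiple of this one is identically zero.

We turn to necessity. By (B1), a divergent sequence with positive costs must eventually avoid its own cluster set, which therefore has empty interior. The difficulty is that the chains provided by the failure of (F1) may fill an open set in the limit.

**Definition 3.1.** Let $p$ be regular. A compact set $T$ is a *free route from $u$ to $v$* if there are chains $z_j$ with $\Lambda(z_j)\to0$ whose first points tend to $u$, whose last points tend to $v$, and whose sets of points tend to $T$ in the Hausdorff distance. It is *nontrivial* if it has more than one point, and it is a *free loop* if $u=v$.

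By regularity, the largest Euclidean step of $z_j$ tends to zero. We may delete the moves of cost zero, since this does not increase $\Lambda$. Recall also that the nonempty compact subsets of a closed ball form a compact space for the Hausdorff distance. In particular, $u\rightsquigarrow v$ yields a free route from $u$ to $v$.

**Lemma 3.1.** *Let $p$ be regular.*

- (i) *Let $x\ne y$ lie in a ball on which $p$ has the constant $L$ of Definition 2.2, and let $\delta>0$. Some chain in $[x,y]$ goes from $x$ to $y$, has all its costs in $(0,\delta]$, and satisfies $\Lambda\le L\|x-y\|$.*
- (ii) *Let $z$ be a chain ending at $u$, with at least one move and with positive costs. Let $T$ be a free route from $u$ to $v$, and let $\varepsilon>0$. The last point of $z$ can be replaced by a chain that ends at $v$ and is within Hausdorff distance $\varepsilon$ of $T$, so that the resulting chain has positive costs and weighted length at most $\Lambda(z)+\varepsilon$.*

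*Proof.* (i) From the current point, move to $y$ if this costs at most $\delta$. Otherwise, by the intermediate value theorem, make a move towards $y$ of cost exactly $\delta$. Each such move advances by at least $\delta/L$, so the process stops. The costs are nonincreasing, and (L1) gives the bound.

(ii) Replace the last point of $z$ by the chain $z_j$ of Definition 3.1. As $j\to\infty$, the modified last cost of $z$ tends to its original positive value, while all costs of $z_j$ tend to zero. By (L3), the weighted length of the result tends to $\Lambda(z)$. If $z_j$ does not end at $v$, join its last point to $v$ by (i), with $\delta$ equal to the least cost so far. By (L3), the added weighted length tends to zero. A large $j$ gives the assertion. $\square$

**Lemma 3.2.** *For a regular cost, the following hold.*

- (R1) *If $T_i$ is a free route from $u_i$ to $v_i$ and $(T_i,u_i,v_i)\to(T,u,v)$, then $T$ is a free route from $u$ to $v$.*
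- (R2) *A free route $T$ from $u$ to $v$ contains free routes from $u$ to $x$ and from $x$ to $v$, for every $x\in T$. For $0<d<\operatorname{diam}T$, it contains a free route of diameter $d$ ending at $v$.*
- (R3) *The union of a free route from $u$ to $v$ and a free route from $v$ to $v'$ is a free route from $u$ to $v'$.*

*Proof.* Property (R1) follows by a diagonal choice of chains.

For (R2), cut the chains $z_j$ at points converging to $x$, or take their shortest final pieces of diameter at least $d$. Then use (L2) and pass to convergent subsequences. In the second case the limit has diameter exactly $d$, because the steps tend to zero.

For (R3), start from a chain $(u',u)$ with $u'\ne u$ arbitrarily close to $u$, and apply Lemma 3.1(ii) twice. $\square$

The next lemma removes the difficulty mentioned above. Its proof adapts two classical devices of continuum theory: passing to an irreducible subset and erasing loops.

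**Lemma 3.3.** *Let $n\ge2$ and let $p$ be regular. If* (F1) *fails, then there is a nowhere dense free route between two distinct points.*

*Proof.* By (R2), it suffices to find a nontrivial nowhere dense free route. Suppose, to the contrary, that every nontrivial free route has interior points.

There is a free route from some $u$ to some $v\ne u$. The intersection of a nested family of such routes is the Hausdorff limit of a sequence of its members. By (R1) and Zorn's lemma, there is thus a free route $T$ from $u$ to $v$ that is minimal under inclusion.

Fix $\varepsilon>0$. Call a free route *small* if it lies in $T$ and has diameter at most $\varepsilon$. Let $R$ be the set of points reached from $u$ by a finite succession of small routes, each starting where the previous one ends. Then $u\in R$. By (R2) and (R3):

- a small route that starts in $R$ is contained in $R$;
- a small route that meets $R$ ends in $R$;
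- each point of $R$ is the end of a free route from $u$ contained in $R$.

*Step 1: $R$ is closed.* Let $x_i\in R$ and $x_i\to x$. Take free routes $T_i\subset R$ from $u$ to $x_i$. If infinitely many of them are small, (R1) gives a small route from $u$ to $x$, so $x\in R$.

Otherwise, for large $i$, take a free route $S_i\subset T_i$ of diameter $\varepsilon$ ending at $x_i$. A subsequence converges to a small route $S$ of diameter $\varepsilon$ ending at $x$. Since $S$ has an interior point, it meets $S_i\subset R$ for some $i$. Hence $x\in R$.

*Step 2: $v\in R$.* If not, put $d=\min\{\varepsilon,\frac12\operatorname{dist}(v,R)\}>0$. Let $z_j$ be chains defining $T$. Mark the last point of $z_j$ that lies in $R$, or its first point if there is none. For large $j$, there is a shortest piece of $z_j$ that starts at the marked point and has diameter at least $d$. No point of this piece after the first lies in $R$.

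A subsequence of these pieces converges to a small route $S$ of diameter $d$. By Step 1, its starting point lies in $R$, so $S\subset R$. But $S$ has an interior point different from its starting point. Hence, for large $j$ in the subsequence, the piece has a point in $S\subset R$ after its first one. This is a contradiction.

*Step 3: the covering.* Join $u$ to $v$ by a succession $S_1,\dots,S_M$ of small routes with $M$ least. If $S_i$ met $S_l$ for some $l\ge i+2$, then (R2) would shorten the succession. So no point lies in three of these sets. By (R3) and the minimality of $T$, their union is $T$.

By assumption, $T$ contains an $n$-cube. Taking $\varepsilon$ smaller than its side contradicts Lemma 2.3, since $n+1\ge3$. $\square$

**Theorem 3.3.** *Let $p$ be a regular cost.*

- (i) *Let $n\ge2$. Condition* (F1) *holds if and only if every bounded sequence satisfying* (C1)–(C3), *for some $a,b>0$ and some proper lower semicontinuous $f$ with the KL property at $\hat x$, converges. When* (F1) *fails, there is a counterexample with $f$ continuous and $\min f=0$.*
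- (ii) *Let $n\ge1$. There is no nontrivial nowhere dense free loop if and only if every bounded sequence satisfying* (C1) *and* (C2), *for some $a,b>0$ and some continuous KL function $f:\mathbb R^n\to\mathbb R$, converges.*

*Proof.* We start with a reduction used in both parts. Let $\{y^k\}$ be a bounded divergent sequence with positive costs and nowhere dense cluster set $\Omega$. Suppose that it satisfies (B2) for some $K$ and $U$. Choose $d>0$ such that $U$ contains the $2d$-neighborhood of $K$.

Since $p$ is continuous and $\Omega$ is nowhere dense, we can pick pairwise distinct points $x^k\notin\Omega$ with $\|x^k-y^k\|<d/(k+1)$, so that each cost changes by a factor between $1/2$ and $2$. The new sequence has cluster set $\Omega$ and satisfies (B1). It satisfies (B2) for the open $d$-neighborhood of $K$, since its numbers $\mu_k$ are at least half the former ones. Theorem 3.1 then supplies an objective for a tail of $\{x^k\}$.

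To obtain the counterexamples, it is therefore enough to construct such a sequence $\{y^k\}$, with $K$ a single point in (i) and $K=\Omega$ in (ii).

(i) Sufficiency of (F1) is Theorem 3.2(i). If (F1) fails, Lemma 3.3 gives a nowhere dense free route $T$ from $u$ to $v\ne u$. It is infinite by (R2), so we may choose $\hat x\in T\setminus\{u,v\}$.

Take a point $o$ outside the lines that join $\hat x$ to $u$ and to $v$. Then $S=[v,o]\cup[o,u]$ misses $\hat x$. Let $U$ be the open ball about $\hat x$ of radius $\frac12\operatorname{dist}(\hat x,S)$.

Let $z_j$ be chains with positive costs defining $T$, and let $\nu_j$ be the least cost in $z_j$. Passing to a subsequence, we may assume that

$$\Lambda(z_j)\le2^{-j},\qquad\Lambda(z_{j+1})\le\nu_j,$$

and that the segments joining $o$ to the endpoints of the chains $z_j$ are nondegenerate and miss $U$. By Lemma 3.1(i), link the end of $z_j$ to $o$, and $o$ to the start of $z_{j+1}$, with moves of cost at most $2^{-j}\nu_j$. The total cost of this link is at most a constant $C$ independent of $j$.

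Let $\{y^k\}$ run through $z_1$, the first link, $z_2$, and so on. Its cluster set contains $T$ and is contained in the nowhere dense set $T\cup S$.

Only moves of the chains $z_j$ can end in $U$. So, during $z_j$, the number $\mu_k$ is at least the running minimum of the costs of $z_j$, and during the following link it is at least $\nu_j$. The series in (B2) is therefore at most $\sum_j(1+C)2^{-j}$. The reduction applies with $K=\{\hat x\}$.

(ii) Let $\{x^k\}$ be a bounded divergent sequence of the method for a continuous KL function. All its cluster points are critical and have the same value. As in Theorem 3.2(ii), estimate (3.1) holds for all large $s$ and all $t>s$.

Fix $u\in\Omega$. Choose $s_j\to\infty$ with $x^{s_j-1}\to u$. Then choose $t_j$ with $x^{t_j}\to u$, so large that $(x^{s_j-1},\dots,x^{t_j})$ passes within $1/j$ of every point of $\Omega$. These chains show that $\Omega$ is a nontrivial free loop.

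If $\Omega$ had interior points, some $x^k$ would lie in $\Omega$. Then $f(x^k)=\lim_lf(x^l)$, and (C1) would make the sequence stationary. So $\Omega$ is nowhere dense.

Conversely, let $T$ be a nontrivial nowhere dense free loop from $u$ to $u$. Start from a chain $(u',u)$ with $0<p(u',u)\le\frac12$. Apply Lemma 3.1(ii) repeatedly, with $\varepsilon=2^{-j-1}$ for $j=1,2,\dots$. Each application alters only the last point already constructed, so we obtain a bounded sequence $\{y^k\}$ with positive costs. Its cluster set lies in $T$ and contains the infinite set $T\setminus\{u\}$.

All its initial pieces have $\Lambda\le1$. In particular all its costs are at most $1$, so $\mu_k\ge m_k$ for $U=\mathbb R^n$. Thus (B2) holds, and the reduction applies with $K=\Omega$. $\square$

**Remark 3.3.** For $n=1$, free routes are intervals. Part (ii) then gives convergence for every regular cost, including $|x-y|^2$, which violates (F2).

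The counterexamples in Theorem 3.3 are only claimed to be continuous; we do not assert necessity within the smooth or the semi-algebraic class. For Lipschitz costs that depend only on the displacement, the second criterion remains necessary within the convex class.

**Theorem 3.4.** *Let $n\ge2$ and $p(x,y)=\omega(y-x)$, where $\omega:\mathbb R^n\to\mathbb R_+$ is locally Lipschitz and vanishes exactly at $0$. Put*

$$Z=\Big\{e:\ \|e\|=1,\ \liminf_{t\downarrow0}\frac{\omega(te)}t=0\Big\}.$$

- (i) *Condition* (F1) *holds if and only if $Z=\emptyset$.*
- (ii) *If $0\notin\operatorname{conv}Z$, then* (F2) *holds.*
- (iii) *If $0\in\operatorname{conv}Z$, then some finite convex KL function admits a bounded divergent sequence satisfying* (C1)–(C3).

*Proof.* Let $L$ be a Lipschitz constant of $\omega$ near $0$. The function $\omega_0(e)=\liminf_{t\downarrow0}\omega(te)/t$ is positively homogeneous and $L$-Lipschitz, so $Z$ is compact. For $N=\lfloor1/t\rfloor$ we have $|t-1/N|\le N^{-2}$. Hence

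$$\liminf_{N\to\infty}N\omega(e/N)=\omega_0(e). \tag{3.2}$$

If $e\in Z$, cutting $[0,e]$ into $N$ equal moves gives $0\rightsquigarrow e$, by (L1) and (3.2). So (F1) fails.

Suppose that $0\notin\operatorname{conv}Z$. By separation, some $\zeta$ satisfies $\langle\zeta,e\rangle>0$ on $Z$; take $\zeta=0$ if $Z=\emptyset$. After multiplying $\zeta$ by a small positive number, $\omega_0+\langle\zeta,\cdot\rangle$ is positive on the unit sphere. Compactness and the Lipschitz property then give $\alpha>0$ such that

$$\omega(h)+\langle\zeta,h\rangle\ge\alpha\|h\|\quad\text{for all small }h.$$

The chains in Definition 2.4 have steps tending to zero. Summing along them, we find that $u\rightsquigarrow v$ implies $\langle\zeta,v-u\rangle\ge\alpha\|v-u\|$. This proves (ii) and completes (i).

(iii) Take a relation $\sum_{i=0}^m\lambda_ie_i=0$ with $e_i\in Z$, $\lambda_i>0$ and $m$ least. Then $m\ge1$. The vectors $e_0,\dots,e_{m-1}$ are linearly independent, since subtracting a suitable multiple of a dependence among them would give a shorter relation.

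Choose $v_0$, put $v_{i+1}=v_i+\lambda_ie_i$, and extend the points $v_i$ with period $m+1$. They are vertices of an $n$-simplex $\Delta$, and after a translation $0\in\operatorname{int}\Delta$. Let $\gamma(x)=\inf\{t>0:x\in t\Delta\}$. Since $n\ge2$, we have $\gamma=1$ on each edge $[v_j,v_{j+1}]$.

Put $y_j=(1+2^{-j})v_j$. Then $\gamma$ is affine on $[y_j,y_{j+1}]$ and decreases there by $2^{-j-1}$. Since $\omega_0(v_{j+1}-v_j)=0$, there is a constant $C$ with $\omega_0(y_{j+1}-y_j)<C2^{-j-1}$ for all $j$.

By (3.2), we can cut $[y_j,y_{j+1}]$ into $N_j$ equal moves of cost at most $C2^{-j-1}/N_j$, with $N_j$ so large that these costs decrease with $j$. The resulting sequence $\{x^k\}$ is bounded and divergent, and $p_k\downarrow0$. The numbers $t_k=\gamma(x^k)-1$ decrease strictly to zero, and

$$0<p_k\le C(t_k-t_{k+1}).$$

Choose a continuous nondecreasing $g:\mathbb R\to\mathbb R_+$ with $g=0$ on $(-\infty,0]$ and $g(t_{k+1})=p_k$. Put $\psi(t)=\int_0^tg$ and $f=\psi(\gamma-1)$. This function is finite and convex, and $\partial f(x)=g(\gamma(x)-1)\,\partial\gamma(x)$. Condition (C1) holds because

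$$f(x^k)-f(x^{k+1})\ge g(t_{k+1})(t_k-t_{k+1})\ge p_k^2/C .$$

Away from $0$, the subgradients of $\gamma$ have norms in a fixed interval $[\kappa,\kappa']$ with $\kappa>0$. So (C2) holds with $b=\kappa'$, and (C3) follows from continuity. The KL property holds on $\Delta$ with $\varphi=\kappa^{-1}(\psi|_{\mathbb R_+})^{-1}$, and there are no critical points outside $\Delta$. $\square$

**Example 3.1.** Let $n\ge2$ and $\omega(h)=\|h^+\|+\|h\|^2$, where $h^+$ is the coordinatewise positive part. Then $Z$ consists of the unit vectors with nonpositive coordinates. So (F2) holds and (F1) fails. For this cost, the KL property at a single cluster point does not guarantee convergence, although bounded sequences converge for all continuous KL functions.

## 4. THE EMERGENCE OF HABITS UNDER GENERAL COSTS OF MOVING

**4.1. Worthwhile moves.** We use the linear quadratic model of [16, 17]. A point $x$ is a bundle of activities, $f(x)$ is the dissatisfaction it leaves, and $p(x,y)$ is the inconvenience of changing from $x$ to $y$. For a weight $\xi>0$, the change is *worthwhile* if

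$$B_\xi(x,y)=f(x)-f(y)-\xi p^2(x,y)\ge0 .$$

Thus (C1) describes a succession of worthwhile moves, and a habit emerges when the bundles converge.

In this language, $\Lambda$ multiplies each inconvenience by its ratio to the lightest one met so far. Condition (F2) says that, in this accounting, a change and its reversal cannot both be free. One of them may be free, as in Example 3.1, where gradually giving up activities costs almost nothing.

**4.2. Convergence of the most worthwhile moves.** Suppose that the agent maximizes the balance in each period. This is the proximal method

$$x^{k+1}\in\operatorname*{argmin}_{y}\big\{f(y)+\xi_kp^2(x^k,y)\big\},\qquad0<\underline\xi\le\xi_k\le\bar\xi . \tag{4.1}$$

**Proposition 4.1.** *Let $f$ be a proper lower semicontinuous KL function. Let $p$ be a locally Lipschitz cost that vanishes on the diagonal and satisfies* (F2). *Then every bounded sequence in $\operatorname{dom}f$ satisfying* (4.1) *converges to a critical point of $f$.*

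*Proof.* Comparing with $y=x^k$ gives (C1) with $a=\underline\xi$.

Let $L$ be a Lipschitz constant of $p$ on $B\times B$, where $B$ is an open ball containing the closure of the sequence. The local Lipschitz modulus of $p^2(x^k,\cdot)$ at $x^{k+1}$ is at most $2Lp_k$, and it bounds the norms of the subgradients there [15, Theorem 9.13]. Fermat's rule and the sum rule with a Lipschitz term [15, Theorem 10.1 and Exercise 10.10] give

$$0\in\partial f(x^{k+1})+\xi_k\,\partial\big[p^2(x^k,\cdot)\big](x^{k+1}).$$

Hence (C2) holds with $b=2L\bar\xi$.

Let $x^{k_j}\to u$. Comparing with $y=u$ gives

$$f(x^{k_j+1})\le f(u)+\bar\xi L^2\|x^{k_j}-u\|^2 .$$

Together with lower semicontinuity, this yields $f(u)=\lim_kf(x^k)$. So every cluster point satisfies (C3), is critical, and has this same value. Theorem 3.2(ii) applies. $\square$

**Remark 4.1.** A quasi-distance satisfying only the upper inequality in (H) is Lipschitz, by the triangle inequality, and it satisfies (F2) by Remark 2.1. So the lower inequality in (H) is not needed for the convergence of bounded sequences of (4.1). This special case could also be derived from the summability theorem of [14]. Proposition 4.1 covers in addition the cost of Example 2.1. There a habit emerges even though every change can be carried out at an arbitrarily small total inconvenience.
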